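\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\etoe}{\mathsf{e2e}}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\LD}{\mathtt L}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dv}{\operatorname{div}}

\title{The Price of Privacy in Learning with\\ Autoregressive Chain-of-Thought Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the autoregressive model of \cite{joshi}, an unknown next-token generator is iterated for $M$ steps. With Chain-of-Thought supervision, neither the mistake bound \cite{dmm} nor the sample complexity \cite{hmm,li} depends on $M$. We ask whether this remains true when the learner must be differentially private with respect to each training trajectory.

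In general it does not, and we determine the worst-case dependence on $M$. Every private next-token learner can be converted into a private learner of entire trajectories. As a function of $M$, its sample size grows by a factor of $\sqrt{\log M}$ under approximate privacy and $\log M$ under pure privacy. Both rates are optimal, even for improper learners that predict only the final token. The first lower bound holds for linear generators with a margin, and for a class of constant Littlestone dimension over an infinite alphabet. These classes have horizon-free mistake bounds, and their next token is easy to learn privately.

For classes of Littlestone dimension $d$ over a finite alphabet, the growth eventually stops. Their trajectories are $(\eps,\delta)$-privately learnable to error $\alpha$ from $\widetilde O(d\log(1/\delta)/(\alpha\eps))$ examples, for every $M$. At constant error this is optimal among horizon-free bounds. With End-to-End supervision the same bound holds with $\log(M/\delta)$ in place of $\log(1/\delta)$.
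\end{abstract}

\section{Introduction}

A reasoning trace is a valuable training example, and often a sensitive one. A physician's working notes say much more than the diagnosis, both about medicine and about the patient. The natural unit to protect is therefore the whole trace, together with its prompt.

The theory of autoregressive learning explains why traces are valuable. In the framework of Joshi et al.~\cite{joshi}, one next-token generator is applied $M$ times. If only final answers are observed, the cost of learning can grow with $M$. If the intermediate tokens are observed, it does not. This was proved for sample complexity by Hanneke, Mehalel and Moran \cite{hmm} and, in optimal form, by Li \cite{li}. Doron-Arad, Mehalel and Mossel \cite{dmm} proved it for mistake bounds, over every alphabet.

One motivation given in \cite{dmm} for the online model is that online learnability implies private learnability \cite{ablmm}. It is tempting to conclude that private learning from traces is horizon-free as well. But that implication is a theorem about binary labels, and a trace has $|\Sigma|^M$ possible values. This paper studies what actually happens to the horizon under privacy.

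\subsection{The private autoregressive learning model}

Let $\Sigma$ be a countable alphabet. A \emph{generator} is a map $f:\Sigma^\star\to\Sigma$, and a \emph{base class} $\cF$ is a set of generators. On a prompt $x$, the generator produces the tokens $y_j=f(xy_1\cdots y_{j-1})$. We write
\[
f^{\ct-M}(x)=(y_1,\ldots,y_M),\qquad f^{\etoe-M}(x)=y_M
\]
for its \emph{trace} and its \emph{answer}. A learner receives $n$ independent prompts from an unknown distribution $D$, labeled by an unknown $f_\star\in\cF$. We consider three tasks.
\begin{itemize}
\item In \emph{next-token learning}, the label of $x$ is $f_\star(x)$.
\item In \emph{$\ct$-learning}, the label of $x$ is $f_\star^{\ct-M}(x)$.
\item In \emph{$\etoe$-learning}, the label of $x$ is $f_\star^{\etoe-M}(x)$.
\end{itemize}
The learner outputs a predictor of the next token in the first task, and of the answer in the other two. It has \emph{error $\alpha$} if, for all $D$ and $f_\star$, it errs on a fresh prompt with probability at most $\alpha$. The probability includes the sample and the learner's coins. It has \emph{trace error $\alpha$} if it predicts the entire trace correctly except with probability $\alpha$. Our upper bounds for $\ct$-learning concern trace error. Our lower bounds hold already for the answer.

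An algorithm $\cA$ is \emph{$(\eps,\delta)$-private} \cite{dr} if
\[
\Pr[\cA(S)\in E]\le e^\eps\Pr[\cA(S')\in E]+\delta
\]
for all events $E$ and all samples $S,S'$, realizable or not, that differ in one example. In $\ct$-learning, an example is a prompt with its whole trace. Privacy is \emph{pure} if $\delta=0$ and \emph{approximate} otherwise.

To express assumptions such as a margin, we also use \emph{partial} generators, which may be undefined on some strings. Then $D$ must be supported on prompts whose labels are defined. Classes are total unless we say otherwise. Throughout, $M\ge2$, $0<\eps\le1$, $0<\alpha\le1/10$ and $0\le\delta\le\alpha/2$.

\section{Results}

\subsection{Background}

Let $\LD(\cF)$ denote the Littlestone dimension, defined in Section~\ref{sec:prel}. It equals the optimal mistake bound. The two main bounds of \cite{dmm} are
\begin{equation}\label{eq:dmm}
\LD(\cF^{\ct-M})\le\LD(\cF),\qquad
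\LD(\cF^{\etoe-M})=O\bigl(\LD(\cF)\log(M\LD(\cF))\bigr).
\end{equation}
The first holds over any alphabet, and the second over the binary one. For binary generators, the second bound and the private learner of Moran and Yan \cite{my} predict answers from $\widetilde O(\LD(\cF)\log M)$ examples, at fixed accuracy and privacy. This makes no use of the traces. It also gains nothing when the next token is much easier to learn privately than $\LD(\cF)$ suggests. We therefore ask:
\begin{center}
\fbox{How much harder is it to privately learn $M$ tokens than to privately learn one?}
\end{center}

\subsection{From one token to a whole trace}

Using one random token from each trace gives a reduction that loses a factor of $M$. Our first theorem, proved in Section~\ref{sec:transfer}, loses much less.

\begin{theorem}\label{thm:transfer}
Let $\cF$ be a total or partial base class over any alphabet, and let $\ell=\ln(24M/\alpha)$. Suppose that $\cF$ has a $(1,\delta/\sqrt\ell)$-private next-token learner with error $1/10$ and sample size $n_0\ge1$. Then it has an $(\eps,\delta)$-private $\ct$-learner with trace error $\alpha$ and sample size
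\[
O\left(\frac{n_0\sqrt{\ell\log(1/\delta)}}{\alpha\eps}\right)\quad\text{if }\delta>0,
\qquad\qquad
O\left(\frac{n_0\,\ell}{\alpha\eps}\right)\quad\text{if }\delta=0.
\]
\end{theorem}

The new learner calls the given one $O(\ell)$ times and performs polynomially many additional arithmetic operations. Its output is itself a generator.

\subsection{Privacy brings back the horizon}

The results in this subsection are proved in Section~\ref{sec:lower}. Without privacy, the factor $\log M$ in the first bounds for $\ct$-learning \cite{joshi} turned out to be removable. Our main lower bound shows that the factor $\sqrt{\log M}$ is not.

\begin{theorem}\label{thm:sqrt}
For every $d\ge1$ there are a partial binary base class $\cG_d$ and a total base class $\cF_d$ over a countable alphabet with the following properties.
\begin{enumerate}
\item Both classes are online learnable with $O(d)$ mistakes.
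\item The next token is learnable with error $1/10$. For $\cG_d$, $O(d)$ examples suffice under $(1,0)$-privacy. For $\cF_d$, $O(d+\log(1/\delta))$ examples suffice under $(1,\delta)$-privacy.
\item For all $M\ge100$, if an $(\eps,\delta)$-private $\ct$-learner for either class has error $1/10$ and sample size $n$, then
\[
n\left(\eps+\delta\sqrt{\log(nM)}\right)=\Omega\left(d\sqrt{\log M}\right).
\]
In particular, $n=\Omega(d\sqrt{\log M}/\eps)$ whenever $\delta\le\eps/\sqrt{\log(nM)}$.
\end{enumerate}
\end{theorem}

At constant error and in this range of $\delta$, Theorem~\ref{thm:transfer} is thus tight simultaneously in $n_0$, $M$ and $\eps$. The only gap is the factor $\sqrt{\log(1/\delta)}$.

The class $\cG_1$ consists of linear classifiers with a constant margin over a fixed feature map of the context. So the phenomenon occurs already when only a linear output layer is trained. By \eqref{eq:dmm}, the traces of $\cF_1$ are online learnable with $O(1)$ mistakes for every $M$. Hence privacy alone is cheap for this class, and so is a long horizon alone, but their combination is not.

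Under pure privacy the larger factor is necessary, even over the binary alphabet.

\begin{theorem}\label{thm:pure}
For every $d\ge1$ there is a total binary base class $\cP_d$ with $\LD(\cP_d)\le d$ that has a $(1,0)$-private next-token learner with error $1/10$ and sample size $O(d)$. Every $(\eps,\delta)$-private $\ct$-learner for $\cP_d$ with error $1/10$ has sample size
\[
n\ge\frac{d}{4\eps}\,\ln\frac{1}{16/(M-1)+4\delta/\eps}.
\]
\end{theorem}

The worst-case dependence on $M$, relative to next-token learning, is therefore as follows.
\begin{center}
\begin{tabular}{c|c|c}
no privacy \cite{li} & approximate privacy & pure privacy\\ \hline
$1$ & $\sqrt{\log M}$ & $\log M$
\end{tabular}
\end{center}

\subsection{Littlestone classes over a finite alphabet}

The results in this subsection are proved in Section~\ref{sec:finite}. Theorem~\ref{thm:sqrt} uses a margin promise or an infinite alphabet, and the bound of Theorem~\ref{thm:pure} is unbounded in $M$ only for $\delta=0$. Outside these cases, the horizon can be eliminated.

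\begin{theorem}\label{thm:finite}
Let $\cF$ be a total base class over a finite alphabet with $\LD(\cF)=d\ge1$, and let $\delta>0$. For every $M$, there is an $(\eps,\delta)$-private $\ct$-learner with trace error $\alpha$ and sample size
\[
O\left(\frac{d}{\alpha\eps}\log\frac{|\Sigma|\,d}{\alpha\eps\delta}\right).
\]
\end{theorem}

By Theorem~\ref{thm:pure}, no horizon-free bound can improve on the product $d\log(1/\delta)/\eps$ for small $\delta$. In fact, for $\alpha=1/10$, $M\ge100$ and $\delta\le(\eps/10d)^2$, Theorems~\ref{thm:transfer}, \ref{thm:pure} and~\ref{thm:finite} show that the private $\ct$ sample complexity of $\cP_d$ is
\[
\Theta\left(\frac d\eps\,\log\min\{M,1/\delta\}\right).
\]

The same method applies when the traces are hidden.

\begin{theorem}\label{thm:e2e}
Under the assumptions of Theorem~\ref{thm:finite}, there is an $(\eps,\delta)$-private $\etoe$-learner with error $\alpha$ and sample size
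\[
O\left(\frac{d}{\alpha\eps}\log\frac{M\,|\Sigma|\,d}{\alpha\eps\delta}\right).
\]
\end{theorem}

The costs $\log M$ and $\log(1/\delta)$ are added here, rather than multiplied. For a binary alphabet, constant $\alpha,\eps$, and $M\ge d/\delta$, the bound is $O(d\log M)$. This matches the lower bound of \cite{dmm}, which holds even without privacy.

\section{Proof sketches of the main results}

\subsection{Proof sketch of Theorem~\ref{thm:transfer}: boosting with a cap on each trace}
We boost the next-token learner over all $nM$ training tokens. The weight of each trace is capped at $O(1/(\alpha n))$, but it may be divided arbitrarily within the trace. This freedom lets the booster concentrate on a single wrong token, so $O(\log(M/\alpha))$ rounds suffice. The cap makes each round $O(n_0/(\alpha n))$-private, whatever the value of $M$. Composing the rounds gives the two rates.

\subsection{Proof sketch of Theorem~\ref{thm:sqrt}: private retrieval}
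The prompt is a table of $M-1$ keys and values. One key is correlated with a hidden Gaussian vector $\theta$. The generator scans the table, marks this key, and finally copies its value. Testing one key with constant error needs only a few coordinates of $\theta$. Finding the right key among $M-1$ needs more.

We show that every accurate predictor defines a set that contains $\theta$ with constant probability, and whose neighborhood of radius about $\sqrt{\log M}$ has small Gaussian measure. The distance to this set is a $1$-Lipschitz test that separates $\theta$ from an independent vector by $\Omega(\sqrt{\log M})$. A fingerprinting argument shows that a privately chosen Lipschitz test separates them by at most about $\eps n$.

\subsection{Proof sketch of Theorems~\ref{thm:finite} and~\ref{thm:e2e}: short witnesses of error}
We run the exponential mechanism on a finite list of generators that depends on the sample. Whenever many generators cluster around a common center, the center has higher \emph{rank}, and we use it to remove members of the cluster. Giving higher ranks larger weight ensures that neighboring samples have almost the same weighted list.

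The center must not be worse than the generators it removes. A wrong trace is witnessed by one wrong token, so in $\ct$-learning it is enough that they agree on $n$ contexts. A wrong answer is witnessed by a computation of length $M$, so in $\etoe$-learning we need $nM$ contexts. The final bound is logarithmic in this number.

\section{Future work}

\paragraph{Total binary classes.} For these classes we bound the private $\ct$ sample complexity by roughly $\min\{n_0\sqrt{\log M},\LD(\cF)\}$. We do not know whether it is always at most polynomial in $n_0$, uniformly in $M$.

\paragraph{The dependence on $\delta$.} We have not shown that the factor $\sqrt{\log(1/\delta)}$ in Theorem~\ref{thm:transfer} is necessary throughout the range of $\delta$.

\paragraph{Efficiency.} The learners of Theorems~\ref{thm:finite} and~\ref{thm:e2e} are information-theoretic. It would be useful to know when a horizon-free private learner can be efficient.

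\section{Additional related work}

\paragraph{Private learning of Littlestone classes.} After the equivalence of \cite{ablmm}, the sample complexity of binary classification was reduced to $\widetilde O(d^6)$ \cite{ggkm}, $\widetilde O(d^5)$ \cite{lyu}, and $O(d\log d)$ \cite{my}. The last result, by Moran and Yan, rests on a rank function and counting bounds inspired by model theory. Section~\ref{sec:finite} uses the same two kinds of ingredients, and we claim nothing new for ordinary binary classification. Our construction is self-contained, and is designed for scores that involve arbitrarily many contexts. Lemma~\ref{lem:count} is a form of the good-set lemma of Malliaris and Shelah \cite{ms}.

\paragraph{Many labels.} The multiclass reduction of \cite{sbg} is polylogarithmic in the number of labels, which for traces means polynomial in $M$. For partial classes and unbounded label sets, online learnability does not imply private learnability \cite{sep}. Theorem~\ref{thm:sqrt} is different in kind: its classes are privately learnable, and the cost comes from iterating them.

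\paragraph{Boosting and fingerprinting.} Private boosting with capped weights is due to \cite{drv,bcs}. Boosting over a sample in which each example is expanded into many points was used for robust learning in \cite{mhs}. Theorem~\ref{thm:transfer} combines these ideas. Lemma~\ref{lem:finger} follows the fingerprinting method \cite{buv} in its score-attack form \cite{cwz}. We apply it to Lipschitz tests in order to handle arbitrary predictors. The next-token learners in Section~\ref{sec:lower} use small random hypothesis classes, as in \cite{bns13}.

\section{Technical preliminaries}\label{sec:prel}

\subsection{Littlestone dimension and regret}

A \emph{Littlestone tree} is a perfect binary tree in which each internal node carries an instance, and its two outgoing edges carry distinct labels. A class $\cH\subseteq\Sigma^\cX$ \emph{shatters} the tree if each branch is consistent with some member of $\cH$. The dimension $\LD(\cH)$ is the largest depth of a shattered tree, and $\LD(\emptyset)=-1$. Joining two trees at a new root gives the following fact.
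\begin{quote}
$(\ast)$ If two distinct labels at one instance both define subclasses of dimension at least $r$, then the class has dimension at least $r+1$.
\end{quote}

We use the regret bound for entropic regularization \cite[Theorem 2.11]{ss}. Let $Q$ be a closed convex set of distributions on a finite set $I$, let $\mathrm H$ denote entropy, and let $m_1,\ldots,m_R\in[0,1]^I$. If $q_t$ maximizes $\eta\sum_{u<t}\langle q,m_u\rangle+\mathrm H(q)$ over $Q$, then for all $q\in Q$,
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^R\langle q-q_t,m_t\rangle\le\frac{\max_Q\mathrm H-\min_Q\mathrm H}{\eta}+\eta R.
\end{equation}

\subsection{Differential privacy}

We use the following standard facts \cite{dr}.

\emph{Group privacy.} If $\cA$ is $(\eps,\delta)$-private and $S,S'$ differ in $m$ examples, then
\[
\Pr[\cA(S)\in E]\le e^{\eps m}\Pr[\cA(S')\in E]+\delta\,\frac{e^{\eps m}-1}{e^\eps-1}.
\]

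\emph{Composition.} An adaptive sequence of $R$ algorithms, each $(\eps_1,\delta_1)$-private, is $(R\eps_1,R\delta_1)$-private. For every $\delta'>0$ it is also
\[
\left(\eps_1\sqrt{2R\ln(1/\delta')}+R\eps_1(e^{\eps_1}-1),\ R\delta_1+\delta'\right)\text{-private}.
\]

\emph{Finite classes.} The exponential mechanism over $K\ge2$ hypotheses, with $(1/2,0)$-privacy and $O(\log K)$ examples, has expected error within $0.01$ of the best hypothesis.

\emph{Histograms} \cite{bns16}. Add Laplace noise of scale $4$ to the count of each label that occurs in the sample. Reporting the labels whose noisy count exceeds $1+4\ln(2/\delta)$ is $(1/2,\delta)$-private.

We also need the usual fact that privacy implies generalization.

\begin{lemma}\label{lem:gen}
For any $\{0,1\}$-valued loss, if an $(\eps,\delta)$-private learner has expected average training loss $a$, then its expected test loss is at most $e^\eps a+\delta$.
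\end{lemma}
\begin{proof}
Let $S^i$ be $S$ with its $i$th example resampled. The expected test loss is the probability that $\cA(S^i)$ errs on the $i$th example of $S$. Apply privacy to $S^i,S$ and average over $i$.
\end{proof}

\section{From one token to a whole trace}\label{sec:transfer}

\begin{lemma}\label{lem:sample}
Let $\cA$ be $(1,\delta_0)$-private on samples of size $n_0$. Let $P,P'$ be distributions at total variation distance at most $\tau\le1/(4n_0)$. Then for every event $E$,
\[
\Pr[\cA(P^{n_0})\in E]\le e^{4n_0\tau}\Pr[\cA(P'^{\,n_0})\in E]+2n_0\tau\delta_0 .
\]
\end{lemma}
\begin{proof}
Write $P=(1-\tau)C+\tau B$ and $P'=(1-\tau)C+\tau B'$ for distributions $C,B,B'$. Let $p=\Pr[\cA(C^{n_0})\in E]$. A sample from $P$ is obtained from a sample from $C$ by replacing an independent set of $K\sim\mathrm{Bin}(n_0,\tau)$ entries. Since $\E e^K\le e^{2n_0\tau}$, group privacy gives
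\[
\Pr[\cA(P^{n_0})\in E]\le e^{2n_0\tau}p+\delta_0\frac{e^{2n_0\tau}-1}{e-1}\le e^{2n_0\tau}p+2n_0\tau\delta_0.
\]
On the other hand, $\Pr[\cA(P'^{\,n_0})\in E]\ge(1-\tau)^{n_0}p\ge e^{-2n_0\tau}p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\cA$ be the next-token learner. Set
\[
R=\lceil400\ell\rceil,\qquad\eta=1/20,\qquad s=\lfloor\alpha n/12\rfloor,\qquad\eps_1=4n_0/s.
\]
For $n$ of the stated order, we may assume that $s\ge\alpha n/24$ and
\begin{equation}\label{eq:eps1}
\eps_1\le\frac{\eps}{401\sqrt{\ell\ln(2/\delta)}}\ \text{ if }\delta>0,\qquad
\eps_1\le\frac\eps R\ \text{ if }\delta=0.
\end{equation}

\paragraph{The learner.} Let the $i$th example be $(x_i,(y_{i1},\ldots,y_{iM}))$. Associate with each $(i,j)\in[n]\times[M]$ the next-token example $(x_iy_{i1}\cdots y_{i,j-1},\,y_{ij})$. Let $Q$ be the set of distributions $q$ on $[n]\times[M]$ such that $\sum_jq(i,j)\le1/s$ for every $i$.

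In round $t\in[R]$, compute $q_t$ as in \eqref{eq:ftrl}. Run $\cA$ on $n_0$ independent examples from $q_t$ to obtain $h_t$. Let $m_t(i,j)$ indicate that $h_t$ errs on example $(i,j)$. After the last round, output the pointwise plurality $h$ of $h_1,\ldots,h_R$, with a fixed tie-breaking rule.

\paragraph{Privacy.} Fix $h_1,\ldots,h_{t-1}$. Let $W_{ij}=\exp(\eta\sum_{u<t}m_u(i,j))$ and $W_i=\sum_jW_{ij}$. These numbers depend only on the $i$th example.

By the chain rule for entropy, $q_t(i,j)=p_iW_{ij}/W_i$, where the distribution $p$ maximizes $\sum_ip_i\ln(W_i/p_i)$ subject to $p_i\le1/s$. The optimality conditions give $p_i=\min\{1/s,\lambda W_i\}$ for a normalizing constant $\lambda$.

Consider two samples that differ in example $i$, and name them so that their constants satisfy $\lambda\le\lambda'$. Then $q_t(u,j)\le q'_t(u,j)$ for all $u\ne i$ and all $j$. Hence the two distributions over next-token examples have common mass at least $1-p_i\ge1-1/s$.

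By Lemma~\ref{lem:sample}, round $t$ is $(\eps_1,\delta_1)$-private with $\delta_1=\eps_1\delta/(2\sqrt\ell)$. For $\delta=0$, basic composition finishes the argument. For $\delta>0$, the bounds \eqref{eq:eps1} and $R\le401\ell$ give $R\delta_1\le\delta/2$ and
\[
\eps_1\sqrt{2R\ln(2/\delta)}+2R\eps_1^2\le\eps .
\]
So composition with $\delta'=\delta/2$ gives $(\eps,\delta)$-privacy.

\paragraph{Accuracy.} Fix a realizable sample. Every $q\in Q$ has entropy between $\ln s$ and $\ln(nM)$, and $\ln(nM/s)\le\ell$. Thus the right side of \eqref{eq:ftrl} is at most $20\ell+R/20\le R/10$.

Each $q_t$ is realizable, so $\langle q_t,m_t\rangle\in[0,1]$ has conditional expectation at most $1/10$. By the Azuma--Hoeffding inequality, $\sum_t\langle q_t,m_t\rangle\le0.3R$ except with probability $e^{-0.08R}\le\alpha/24$. In that case,
\[
\sum_t\langle q,m_t\rangle\le0.4R\qquad\text{for all }q\in Q.
\]
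Suppose that $s$ traces each contained a token on which at least half of the $h_t$ err. The uniform distribution on these $s$ tokens lies in $Q$ and violates this inequality. Hence $h$ is correct on every token of all but fewer than $s$ traces. By induction on the position, it generates those traces exactly.

The expected training trace error is therefore at most $\alpha/12+\alpha/24=\alpha/8$. By Lemma~\ref{lem:gen}, the trace error is at most $e\alpha/8+\delta\le\alpha$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The hard classes}

A \emph{table} consists of a dimension $k$, a block $b\in[d]$, and a list $(z_1,c_1),\ldots,(z_N,c_N)$ of keys $z_j\in\{\pm1\}^k$ and values $c_j\in\{0,1\}$. Both $k$ and $N$ are arbitrary. Fix a prefix-free binary encoding of tables in which every codeword starts with $1$.

A \emph{test context} is a table followed by $j-1$ tokens, where $j\in[N]$. Its \emph{current key} is $z_j$. On all other strings, every generator follows the same \emph{default rule}. On a table followed by exactly $N$ tokens, it outputs $c_j$, where $j$ is the position of the first $1$ among these tokens. In every remaining case it outputs $0$.

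Let $k\ge1$ and $w=(w_1,\ldots,w_d)\in(\{\pm1\}^k)^d$. On a test context of dimension $k$, with block $b$ and current key $z$, define
\[
g_w=\begin{cases}
1&\text{if }\langle w_b,z\rangle\ge0.4k,\\
0&\text{if }\langle w_b,z\rangle\le0.2k.
\end{cases}
\]
On all other test contexts $g_w$ is undefined. Let $f_w$ agree with $g_w$ where it is defined, and output a new token $\#w$ elsewhere. Set $\cG_d=\{g_w\}$ and $\cF_d=\{f_w\}$, ranging over all $k$ and $w$. These classes do not depend on $M$.

\begin{proof}[Proof of items 1 and 2 of Theorem~\ref{thm:sqrt}]
Map a test context to the vector $(z/\sqrt k,1)$, of squared norm $2$. Within block $b$, the vector $(w_b/\sqrt k,-0.3)$ has squared norm $1.09$. Its inner product with every defined context has the correct sign and absolute value at least $0.1$.

Run one Perceptron for each dimension and block. Only the dimension of the target yields binary labels on test contexts. By the Perceptron bound, there are at most $2\cdot1.09/0.01=218$ mistakes per block on such labels. For $\cF_d$, the first special token costs one more mistake and identifies the target. This proves item 1.

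For item 2, let $r=1000$ and draw $J_1,\ldots,J_r$ uniformly from $(0,1]$. For $u\in\{\pm1\}^{d\times r}$, let $h_u$ follow the default rule, and on a test context let it output $1$ exactly when
\[
\sum_{a=1}^r u_{b,a}\,z[\lceil kJ_a\rceil]\ge0.3r.
\]
Take $u_{b,a}=w_b[\lceil kJ_a\rceil]$. By Hoeffding's inequality, this $h_u$ errs on any fixed context where $g_w$ is defined with probability at most $e^{-r/200}<0.01$. The exponential mechanism over the $2^{dr}$ hypotheses $h_u$ therefore learns $\cG_d$ with error $0.02$ from $O(d)$ examples.

For $\cF_d$, also run the private histogram on the labels. If it reports a special token $\#w$, output $f_w$. Otherwise output the selected $h_u$. If the special token has probability below $0.05$, the error is at most $0.07$. If not, $O(\log(1/\delta))$ examples suffice to report it with probability $0.99$. The combination is $(1,\delta)$-private.
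\end{proof}

\subsection{A fingerprinting lemma for Lipschitz tests}

Let $\gamma$ be the standard Gaussian measure on $\R^k$, and write $\gamma(\Psi)=\int\Psi\,d\gamma$.

\begin{lemma}\label{lem:finger}
Draw $\theta_1,\ldots,\theta_d,\xi_1,\ldots,\xi_n\sim\gamma$ and uniform $b_1,\ldots,b_n\in[d]$, all independently. Suppose that an $(\eps,\delta)$-private algorithm with finite range receives the records $(b_i,\theta_{b_i}+\xi_i)$ and outputs $1$-Lipschitz functions $\Psi_1,\ldots,\Psi_d:\R^k\to\R$. Then
\[
\sum_{b=1}^d\E\bigl[\Psi_b(\theta_b)-\gamma(\Psi_b)\bigr]\le n\bigl(\eps+2\delta\sqrt k\bigr).
\]
\end{lemma}
\begin{proof}
Convolving with a narrow Gaussian preserves the Lipschitz constant and changes a function uniformly by an arbitrarily small amount. So we may assume that each $\Psi_b$ is smooth, with bounded second derivatives.

Let $P_t\Psi(\vartheta)=\E_{\xi\sim\gamma}\Psi(e^{-t}\vartheta+\sqrt{1-e^{-2t}}\,\xi)$ be the Ornstein--Uhlenbeck semigroup, and define
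\[
v_b=\int_0^\infty\nabla P_t\Psi_b\,dt .
\]
Since $\|\nabla P_t\Psi_b\|\le e^{-t}$, we have $\|v_b\|\le1$ everywhere. Integrating the identity $\partial_tP_t\Psi=\Delta P_t\Psi-\langle\vartheta,\nabla P_t\Psi\rangle$ over $t$ gives
\begin{equation}\label{eq:stein}
\Psi_b(\vartheta)-\gamma(\Psi_b)=\langle v_b(\vartheta),\vartheta\rangle-\dv v_b(\vartheta).
\end{equation}

Condition on the records and the output. Then $\theta_b$ is Gaussian, and the gradient of its log-density at $\theta_b$ equals $-\theta_b+\sum_{i:b_i=b}\xi_i$. Integration by parts yields
\[
\E\Bigl[\dv v_b(\theta_b)+\Bigl\langle v_b(\theta_b),\,-\theta_b+\sum_{i:b_i=b}\xi_i\Bigr\rangle\Bigr]=0.
\]
Together with \eqref{eq:stein}, this shows that the sum in the lemma equals $\sum_i\E X_i$, where $X_i=\langle v_{b_i}(\theta_{b_i}),\xi_i\rangle$.

Define $X_i'$ in the same way, but run the algorithm with its $i$th record replaced by a fixed one. The vector $\xi_i$ is then independent of everything else in the definition. So $X_i'$ is conditionally a centered Gaussian of variance at most $1$. Its positive and negative parts have the same expectation $\mu\le1/\sqrt{2\pi}$.

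Now fix all the $\theta$'s, $\xi$'s and $b$'s. Then $X_i$ is a function of the output, bounded in absolute value by $\|\xi_i\|$. Apply privacy to its positive and negative parts, and average using $\E\|\xi_i\|\le\sqrt k$. We obtain
\[
\E(X_i)_+\le e^\eps\mu+\delta\sqrt k,\qquad \E(X_i)_-\ge e^{-\eps}\mu-\delta\sqrt k .
\]
Since $(e^\eps-e^{-\eps})/\sqrt{2\pi}\le\eps$ for $\eps\le1$, it follows that $\E X_i\le\eps+2\delta\sqrt k$.
\end{proof}

\subsection{Proof of item 3 of Theorem~\ref{thm:sqrt}}

A learner for $\cF_d$ is also a learner for $\cG_d$, so it suffices to consider $\cG_d$. We may assume that its predictions are binary. Set
\[
N=M-1,\qquad k=\lceil200\ln(1000(n+1)N)\rceil .
\]

\paragraph{The distribution.} Draw $\theta_1,\ldots,\theta_d\sim\gamma$ and let $w_b=\sign\theta_b$, coordinatewise. Generate an example as follows. Draw a record $(b,\theta_b+\xi)$ as in Lemma~\ref{lem:finger} and a uniform position $J\in[N]$. Set $z_J=\sign(\theta_b+\xi)$. Draw the other keys and all the values uniformly. Label this table with its \emph{nominal trace}, which is the indicator vector of $J$ followed by $c_J$.

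Call the example \emph{good} if $\langle w_b,z_J\rangle\ge0.4k$ and $\langle w_b,z_j\rangle\le0.2k$ for all $j\ne J$. On a good example, $g_w$ generates the nominal trace. Over the choice of $\theta$ and $\xi$, the coordinates of $w_b$ and $z_J$ agree independently with probability $3/4$. By Hoeffding's inequality, an example fails to be good with probability at most $Ne^{-k/200}\le1/(1000(n+1))$.

Replace every example that is not good by the prompt $0$ with its all-zero trace. For each $\theta$, this gives a distribution that is realizable by $g_w$, so the learner has error at most $0.1$ on it. The replacement affects the $n$ training examples or the test example with probability at most $0.001$. Thus, when trained and tested on nominal examples, the learner outputs a predictor $h$ that finds $c_J$ with probability at least $0.899$.

From now on we use nominal examples. Each is computed from one record and independent randomness, so $h$ is a private function of the records. Only its restriction to finitely many tables matters.

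\paragraph{From a predictor to a small set.} For a fixed block and fixed keys, regard $h$ as a function of the values $c$. Let
\[
\hat h_j=\E_c\,(-1)^{h(c)+c_j}.
\]
Parseval's identity gives $\sum_j\hat h_j^2\le1$. On the test example, $\E\hat h_J\ge0.798$, and so $\E\hat h_J^2\ge0.63$.

For $y\in\R^k$, let $\phi_b(y)\in[0,1]$ be the average of $\hat h_J^2$ in block $b$ when $z_J=\sign y$. The average is over $J$ and the other keys. Define
\[
p_b(\vartheta)=\E_{\xi\sim\gamma}\,\phi_b(\vartheta+\xi),\qquad A_b=\{\vartheta:p_b(\vartheta)\ge1/4\}.
\]
These depend only on $h$. We have $\frac1d\sum_b\E p_b(\theta_b)\ge0.63$ and $p_b\le1$, so
\begin{equation}\label{eq:hit}
\sum_b\Pr[\theta_b\in A_b]\ge d/2.
\end{equation}
If instead $\vartheta\sim\gamma$ is independent of $h$, then all $N$ keys are uniform and independent of $J$. Therefore $\gamma(p_b)\le1/N$ for every $h$.

\paragraph{The neighborhood of the set is also small.} The likelihood ratio of $\mathcal N(\vartheta,I)$ to $\mathcal N(\vartheta',I)$ has second moment $e^{\|\vartheta-\vartheta'\|^2}$. By Cauchy--Schwarz and $\phi_b^2\le\phi_b$,
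\[
p_b(\vartheta)^2\le p_b(\vartheta')\,e^{\|\vartheta-\vartheta'\|^2}.
\]
Let $\rho=\sqrt{\ln(N/64)}$. Every point at distance less than $\rho$ from $A_b$ then has $p_b\ge e^{-\rho^2}/16=4/N$. By Markov's inequality, these points have Gaussian measure at most $1/4$.

\paragraph{The test.} Define $\Psi_b(\vartheta)=\max\{0,\rho-\operatorname{dist}(\vartheta,A_b)\}$, with $\Psi_b=0$ if $A_b$ is empty. This function is $1$-Lipschitz, equals $\rho$ on $A_b$, and has $\gamma(\Psi_b)\le\rho/4$. By \eqref{eq:hit} and Lemma~\ref{lem:finger},
\[
\frac{d\rho}{4}\le n\bigl(\eps+2\delta\sqrt k\bigr).
\]
Since $\rho=\Omega(\sqrt{\log M})$ and $k=O(\log(nM))$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:pure}}

We use tables without keys, consisting of a block $b\in[d]$ and values $c_1,\ldots,c_N$. For $\theta\in\mathbb N^d$, the generator $f_\theta$ outputs $1[j=\theta_b]$ on a table followed by $j-1<N$ tokens. Elsewhere it follows the default rule. Let $\cP_d=\{f_\theta\}$.

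An online learner predicts $0$ on the test contexts of block $b$ until its first mistake there, which reveals $\theta_b$. Hence $\LD(\cP_d)\le d$.

For private next-token learning, draw a uniformly random function $\chi:\mathbb N\to[100]$. For $u\in[100]^d$, let $h_u$ output $1[\chi(j)=u_b]$ on test contexts and follow the default rule elsewhere. The choice $u_b=\chi(\theta_b)$ has expected error at most $0.01$. So the exponential mechanism needs only $O(d)$ examples.

For the lower bound, let $N=M-1$. Choose $\theta\in[N]^d$ uniformly, and let the prompts have uniform blocks and values. The answer is $c_{\theta_b}$. For the output $h$, let $A_b$ be the set of $j$ such that $\hat h_j^2\ge1/4$ in block $b$. By Parseval's identity, $|A_b|\le4$. As in \eqref{eq:hit}, some block $b$ satisfies $\Pr[\theta_b\in A_b]\ge1/2$.

With probability at least $3/4$, the sample has at most $m=4n/d$ examples from block $b$. Replacing all examples of this block by a fixed example makes the sample independent of $\theta_b$. After this replacement, $\Pr[\theta_b\in A_b]\le4/N$. Group privacy now gives
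\[
\frac14\le e^{\eps m}\left(\frac4N+\frac\delta\eps\right),
\]
which is the stated bound.\qed

\section{Littlestone classes over a finite alphabet}\label{sec:finite}

We derive both theorems from one result on private selection. Fix a class $\cH\subseteq\Sigma^\cX$ with $\Sigma$ finite and $\LD(\cH)=d\ge1$.

\begin{definition}
A \emph{score} $s:\Sigma^\cX\to\{0,\ldots,n\}$ has \emph{witness size} $\omega$ if every $h\in\Sigma^\cX$ has a set of at most $\omega$ instances with the following property: $s(h')\ge s(h)$ whenever $h'$ agrees with $h$ on this set.
\end{definition}

\begin{theorem}[Private selection]\label{thm:select}
Suppose that each sample determines a score of witness size $\omega$, and that the scores of neighboring samples differ pointwise by at most $1$. For $\delta>0$ there is an $(\eps,\delta)$-private algorithm that outputs $h\in\Sigma^\cX$ with
\[
\E\,s(h)\le\min_{f\in\cH}s(f)+O\left(\frac d\eps\log\frac{|\Sigma|\,n\,(\omega+d)}{\eps\delta}\right).
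\]
\end{theorem}

\subsection{A rank}

For $h\in\Sigma^\cX$ and $A\subseteq\cX$, let $\cH[h,A]$ be the set of members of $\cH$ that agree with $h$ on $A$. Define $\rk(h)$ as the largest $r\in\{0,\ldots,d\}$ such that
\[
\LD(\cH[h,A])\ge r\qquad\text{for all }A\text{ with }|A|\le d+1-r .
\]
Let $\overline\cH$ be the set of functions for which such an $r$ exists. It contains $\cH$, since $r=0$ is valid for every member of $\cH$.

For each $a\in\overline\cH$, fix a set $A_a$ with
\[
|A_a|\le d-\rk(a),\qquad\LD(\cH[a,A_a])\le\rk(a).
\]
If $\rk(a)=d$, take the empty set. Otherwise such a set exists because the condition fails at $\rk(a)+1$. Let $U(a)$ be the set of functions that agree with $a$ on $A_a$. None of these objects depends on the sample.

\begin{lemma}\label{lem:dim}
Let $B$ be a set of functions of rank $r$. Then $\LD(B)\le d-r$. If $B\subseteq U(a)$ and $\rk(a)\ge r$, then $\LD(B)\le\rk(a)-r$.
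\end{lemma}
\begin{proof}
We prove the second claim. Suppose that $B$ shatters a tree of depth $\rk(a)-r+1$. Consider a branch, realized by $h\in B$, and let $A$ consist of its instances together with $A_a$. Then $|A|\le d+1-r$, so $\cH[h,A]$ shatters a tree of depth $r$. Attach this tree at the end of the branch.

Doing so for every branch gives a tree of depth $\rk(a)+1$ that is shattered by $\cH[a,A_a]$, a contradiction. The first claim follows in the same way, with $\emptyset$ and $d$ in place of $A_a$ and $\rk(a)$.
\end{proof}

\subsection{Clusters}

Let $\eta=1/(4(\omega+d))$ and $\Gamma=|\Sigma|/\eta$. A finite set $B$ of at least two functions is a \emph{cluster} with \emph{center} $c\in\Sigma^\cX$ if, at every instance, at most an $\eta$ fraction of $B$ differs from $c$. On any set of at most $\omega+d$ instances, at least $3|B|/4$ members then agree with $c$. In particular, at least two members do.

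\begin{lemma}\label{lem:count}
If $\LD(B)\le m$ for some $m\ge0$ and $B$ contains no cluster, then $|B|\le\Gamma^m$.
\end{lemma}
\begin{proof}
It suffices to treat finite $B$. We use induction on $m$. If $m=0$ then $|B|\le1$. Otherwise, assume $|B|\ge2$. The pointwise plurality of $B$ is not a center, so at some instance more than an $\eta$ fraction of $B$ differs from it. The two most common labels there each account for at least $|B|/\Gamma$ members. By $(\ast)$, one of these two subsets has dimension at most $m-1$. Hence $|B|/\Gamma\le\Gamma^{m-1}$.
\end{proof}

\begin{lemma}\label{lem:center}
If all members of a cluster have rank $r$, then its center $c$ lies in $\overline\cH$ and has rank at least $r+1$.
\end{lemma}
\begin{proof}
Let $|A|\le d-r$. Two distinct members $h,h'$ agree with $c$ on $A$, and they differ at some instance $x$. Both $\cH[h,A\cup\{x\}]$ and $\cH[h',A\cup\{x\}]$ have dimension at least $r$. By $(\ast)$, $\LD(\cH[c,A])\ge r+1$. This also shows that $r+1\le d$.
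\end{proof}

\subsection{A finite list of candidates}

Fix a score $s$. For $a,h\in\overline\cH$, say that $a$ \emph{dominates} $h$ if
\[
h\in U(a),\qquad\rk(a)>\rk(h),\qquad s(a)\le s(h).
\]
Define a set $K$ by going through the ranks in decreasing order: a function joins $K$ if no member of $K$ dominates it. So every function in $\overline\cH$ lies in $K$ or is dominated by a member of $K$. Let $K_{r,t}$ be the set of members of $K$ with rank $r$ and score $t$.

\begin{lemma}\label{lem:sparse}
We have $|K_{r,t}|\le\Gamma^{d-r}$. For every $a\in\overline\cH$ with $\rk(a)\ge r$, we also have $|K_{r,t}\cap U(a)|\le\Gamma^{\rk(a)-r}$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:dim} and~\ref{lem:count}, it suffices to show that $K_{r,t}$ contains no cluster. Suppose that $B$ is one, with center $c$. By Lemma~\ref{lem:center}, $c\in\overline\cH$ and $\rk(c)>r$. Choose $a'\in K$ that equals or dominates $c$. Then $c\in U(a')$, $\rk(a')>r$ and $s(a')\le s(c)$.

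Some $h\in B$ agrees with $c$ both on $A_{a'}$ and on a witness set for $c$. Thus $h\in U(a')$ and $s(h)\ge s(c)\ge s(a')$. So $a'$ dominates $h$, contradicting $h\in K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Set $\kappa=\eps/3$, $\zeta=\min\{\eps,\delta\}/3$ and $\Lambda=2(n+1)\Gamma/\zeta$. The set $K$ is nonempty, and it is finite by Lemma~\ref{lem:sparse}. Output $h\in K$ with probability proportional to
\[
W(h)=\Lambda^{\rk(h)}e^{-\kappa s(h)}.
\]
For a finite set $B$, write $W(B)$ for its total weight.

\paragraph{Privacy.} Let $s',K',W'$ come from a neighboring sample. Each $h\in K\setminus K'$ is dominated, with respect to $s'$, by some $a\in K'$. If $\rk(a)-\rk(h)=m$, then $W'(h)\le\Lambda^{-m}W'(a)$. For given $a$ and $m$, Lemma~\ref{lem:sparse} shows that there are at most $(n+1)\Gamma^m$ such functions $h$. Therefore
\[
W'(K\setminus K')\le(n+1)\sum_{m\ge1}(\Gamma/\Lambda)^m\,W'(K')\le\zeta\,W'(K').
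\]
By symmetry, $W(K'\setminus K)\le\zeta W(K)$. For any event $E$, these two inequalities give
\[
W(E\cap K)\le e^\kappa\bigl(W'(E\cap K')+\zeta W'(K')\bigr),\qquad
(1+\zeta)W(K)\ge W(K')\ge e^{-\kappa}W'(K').
\]
Dividing, and using $e^{2\kappa}(1+\zeta)\le e^\eps$ and $e^\eps\zeta\le\delta$, we get
\[
\frac{W(E\cap K)}{W(K)}\le e^\eps\,\frac{W'(E\cap K')}{W'(K')}+\delta .
\]

\paragraph{Accuracy.} Let $s_\star=\min_{\cH}s$. A minimizer lies in $K$ or is dominated by a member of $K$, so $W(K)\ge e^{-\kappa s_\star}$. By Lemma~\ref{lem:sparse} and $\Gamma\le\Lambda$,
\[
\sum_{h\in K}\Lambda^{\rk(h)}\le Z:=(n+1)(d+1)\Lambda^d.
\]
Hence $\Pr[s(h)\ge s_\star+u]\le Ze^{-\kappa u}$ for all $u\ge0$. Integrating gives $\E s(h)\le s_\star+(1+\ln Z)/\kappa$, as claimed.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:e2e}}

Apply Theorem~\ref{thm:select} with $\cX=\Sigma^\star$ and $\cH=\cF$.

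For $\ct$-learning, let $s(h)$ be the number of training traces that $h$ fails to generate. For each such trace, take the context at which $h$ first departs from it. Any $h'$ that agrees with $h$ at this context also fails to generate the trace, since it departs from it either there or earlier. So the witness size is $n$.

For $\etoe$-learning, let $s(h)$ be the number of training answers that $h$ gets wrong. Take all the contexts that $h$ visits in $M$ steps from the training prompts. Any $h'$ that agrees with $h$ on these contexts gives the same answers. So the witness size is $nM$.

In both cases, changing one example changes the score by at most $1$, and on a realizable sample the target has score $0$. For the stated sample sizes, with a large enough constant, Theorem~\ref{thm:select} gives $\E s(h)/n\le\alpha/6$. By Lemma~\ref{lem:gen}, the trace error in the first case and the error in the second are at most $e\alpha/6+\delta\le\alpha$.\qed

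\end{document}
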